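# When Memory Replaces Width: Exact Risk and Scaling Laws for Recurrent Prediction through a Gaussian Sketch

Claude

*Autonomous unpublished manuscript*

## Abstract

Can a recurrent predictor recover from the past what a narrow representation discards at each step? We consider a diagonal linear Gaussian teacher observed through one fixed Gaussian sketch of width $M$. The known scaling laws for this model concern a student that reads only the current token. We determine the risk of the best predictor with any context length $P$, which is the Kalman filter. The sketch acts on each mode as additive colored noise, and the expected risk lies between the values of an explicit deterministic formula at widths $M\pm O(\sqrt{M\log(M\chi)})$, where $\chi$ is a condition number. This error has no other dependence on context length, ambient dimension or stability margin. For two families of power-law teachers with positive eigenvalues, memory leaves the scaling exponent unchanged. For slowly damped oscillatory teachers, the risk has order $(MP)^{1-\alpha}+M^{-\beta}$ with an explicit $\beta>\alpha-1$, and the best linear RNN with $n$ states has risk of order $n^{1-\alpha}+M^{-\beta}$. For least-squares training on these teachers, the optimal trajectory length grows polynomially.

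## 1 Introduction

Suppose a learner sees only $M$ random features of a high-dimensional dynamical system. It can improve by acquiring more features or by remembering more tokens. At what rate can one be exchanged for the other?

Gaussian sketches are a standard model of limited width in the theory of scaling laws (Bordelon et al., 2024; Lin et al., 2024). Chen et al. (2026) applied this model to linear recurrent teachers and found that constant-length trajectories attain the optimal risk order in their setting. Their student is a matrix applied to the current token. The sketched process is not Markov, however, so a student with a hidden state can do better. The best such student is determined by a Riccati equation in which the same random matrix appears at every step.

We solve this prediction problem, with the following consequences.

1. **An exact law at every context length.** The expected posterior covariances of the modes and the optimal risk are determined by one deterministic matrix equation, up to a small change of width. No power law, stationarity or spectral gap is required.
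2. **When memory changes the exponent.** For the teachers of Chen et al., unlimited memory does not improve even the leading constant. Slow real modes do not change the exponent either. With slow oscillatory modes, context replaces width one for one, up to a sharp saturation point.
3. **State size and trajectory length.** In the oscillatory regime we prove matching bounds over all stable linear RNNs of a given state size, and matching bounds for least-squares training. Bounded context is then suboptimal by a polynomial factor.

The main argument uses no concentration inequality. It runs two recursions in the number of sketch rows, both in the Loewner order, and this is why the context length can be arbitrary.

**Notation.** We write $f\lesssim g$ if $f\le Cg$, and $f\asymp g$ if both comparisons hold. Constants depend only on the exponents and comparison constants in Assumption 2. A star denotes conjugate transpose, $\preceq$ is the Loewner order, and $e_j$ is a coordinate vector. The parallel sum of positive definite matrices is $T:K=(T^{-1}+K^{-1})^{-1}$. We put $I_k=\{k,\dots,2k-1\}$, and $|\omega-\omega'|$ is distance on the circle.

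## 2 Preliminary

### 2.1 Problem Setup

**Latent teacher.** The state has $d\le\infty$ coordinates, called modes, and obeys
$$x_{p+1}=A_*x_p+\xi_{p+1},\qquad A_*=\operatorname{diag}(a_j),\qquad \xi_p\sim\mathcal N(0,\Sigma_\xi),\qquad \Sigma_\xi=\operatorname{diag}(q_j).$$
The coordinates of $x_1$ and of the innovations are independent, centered, nondegenerate Gaussians. They are either all real or all circular complex. Let
$$X_j=(x_{1,j},\dots,x_{P,j})^\top,\qquad T_j=\mathbb E X_jX_j^*\succ0,\qquad T_\Sigma=\sum_jT_j,$$
where the sum is assumed finite.

**Sketched observations.** The learner sees $u_p=Sx_p$. The real $M\times d$ matrix $S$ has independent $\mathcal N(0,1/M)$ entries and does not change with $p$. We write $\Pi_j=\operatorname{Cov}(X_j\mid S,u_1,\dots,u_P)$.

**Optimal prediction.** The excess risk of a prediction $\widehat u_{P+1}$ is
$$\tfrac12\mathbb E[\|u_{P+1}-\widehat u_{P+1}\|^2\mid S]-\tfrac12\operatorname{Tr}(S\Sigma_\xi S^\top).$$
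Its minimum over all functions of the context, averaged over the sketch, is
$$\mathrm{Approx}(M,P)=\tfrac12\,\mathbb E\big\|SA_*x_P-\mathbb E[SA_*x_P\mid S,u_1,\dots,u_P]\big\|^2 .$$
For a stationary teacher, $P=1$ gives the expected approximation error of Chen et al. (2026), and $P\to\infty$ gives the steady-state Kalman filter.

**Recurrent students.** A linear RNN with $n$ states computes
$$h_p=Fh_{p-1}+F_{\rm in}u_p,\qquad \widehat u_{p+1}=F_{\rm out}h_p,$$
where $F\in\mathbb C^{n\times n}$ has spectral radius below one. Its weights may depend on the teacher and on $S$. Let $\mathrm{Approx}_{\rm rnn}(M,n)$ be the infimum of its steady-state excess risk, averaged over $S$.

**Effective noise.** A mode observed in independent Gaussian noise of covariance $K$ has posterior covariance $T_j:K$. With $b_j=\bar a_je_P$, define
$$\Psi(K)=\sum_jT_j:K,\qquad \mathcal R(K)=\frac12\min_\phi\sum_j(b_j-\phi)^*(T_j:K)(b_j-\phi).$$
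For $0<m<d$, let $K_m$ be the unique positive definite solution (Lemma A.1) of
$$\boxed{\Psi(K_m)=mK_m.}$$

### 2.2 Standing assumptions

The exact law uses only the first assumption. The scaling laws use only the second.

**Assumption 1 (Conditioning).** For some $\chi\ge1$, at least $4M$ modes satisfy $T_j\succeq T_\Sigma/\chi$, and
$$\Delta:=6\big\lceil\sqrt{M\log(2M\chi)}\big\rceil\le M/2. \tag{1}$$

This allows $\chi$ to be exponentially large in $M$.

**Assumption 2 (Power laws).** The teacher is stationary, and its mode variances satisfy $v_j=q_j/(1-|a_j|^2)\asymp j^{-\alpha}$ with $\alpha>1$. Also $d\ge4M$, and one of the following holds.

- **Regime I (fast real modes):** $0<a_j\le\rho<1$ and $a_j\asymp j^{-r}$, with $0<2r<1$.
- **Regime II (slow real modes):** $a_j=1-\lambda_j$, where $\lambda_j\in(0,1]$, $\lambda_j\asymp j^{-\gamma}$ and $0<\gamma<1$.
- **Regime III (slow oscillatory modes):** $d=\infty$ and $a_j=(1-\lambda_j)e^{i\omega_j}$, with $\lambda_j$ as in Regime II and $\alpha+\gamma\ne2$. For every $k$, the frequencies $(\omega_j)_{j\in I_k}$ are $c/k$-separated and $C/k$-dense on the circle.

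Regime I is the stationary model of Chen et al. (2026). The frequency condition in Regime III holds for the golden rotation $\omega_j=\pi(\sqrt5-1)j$.

## 3 Main result

**Theorem 3.1 (Exact law for sketched prediction).** Under Assumption 1, the following hold for every $P$ and $d$.

(i) **Posterior covariance.** For every mode,
$$T_j:K_{M+\Delta}\ \preceq\ \mathbb E\,\Pi_j\ \preceq\ T_j:K_{M-\Delta}.$$

(ii) **Optimal risk.**
$$\boxed{\mathcal R(K_{M+\Delta})\le\mathrm{Approx}(M,P)\le\mathcal R(K_{M-\Delta}).}$$

(iii) **Relative error.** If $K_{M/2}\preceq DK_{2M}$ and $\theta:=2D\Delta/M<1$, then
$$1-\theta\le\frac{\mathrm{Approx}(M,P)}{\mathcal R(K_M)}\le\frac1{1-\theta}.$$

The proof never uses the autoregressive form. It applies to independent Gaussian vectors $X_j$ with arbitrary positive definite covariances and arbitrary targets $b_j^*X_j$. In particular, it covers transient initializations and multi-step prediction.

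**Theorem 3.2 (Scaling laws in width, context and state size).** Under Assumption 2, the following hold for all sufficiently large $M$, uniformly in $P\ge1$.

**Regime I.**
$$\mathrm{Approx}(M,P)=\big(1-O(M^{-r})\big)\,\mathrm{Approx}(M,1)\asymp M^{1-\alpha-2r}.$$

**Regime II.**
$$\mathrm{Approx}(M,P)\asymp\mathrm{Approx}(M,1)\asymp M^{-\alpha}\sum_{j\le M}j^{-2\gamma}.$$

**Regime III.** Put
$$\beta=\min\Big\{\frac{\alpha-1}{1-\gamma},\ \alpha-1+\gamma\Big\}.$$
The first entry is the smaller one exactly when $\alpha+\gamma<2$. Then
$$\boxed{\mathrm{Approx}(M,P)\asymp(MP)^{1-\alpha}+M^{-\beta},}$$
and, uniformly in $n\ge M$,
$$\boxed{\mathrm{Approx}_{\rm rnn}(M,n)\asymp n^{1-\alpha}+M^{-\beta}.}$$
Moreover, $\mathrm{Approx}(M,P)=\big(1+O(\sqrt{\log M/M})\big)\mathcal R(K_M)$.

**Proof sketch.** Rotate the sketch so that mode $j$ enters only one row. The other modes add noise to that row, and the mean covariance of this noise is a sum of posterior covariances for a sketch with one row fewer. Concavity then gives an upper recursion that costs one row per step.

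A lower recursion needs the mean of the *inverse* noise covariance. We bound it by an inverse sum of posterior covariances with three rows more. The constant in this inequality is exactly one, because a coordinate of a uniform point on the two-sphere is uniformly distributed. Both recursions forget their starting points in $\Delta/6$ steps.

The rates in $M$ and $P$ follow from explicit sub- and supersolutions of $\Psi(K)=mK$. The state-size bound combines the lower recursion with a rank argument over windows of all lengths. Full proofs are in Appendices A–E.

### 3.1 Interpretations

**The sketch is colored noise.** Each mode is learned as if it were observed alone in noise of covariance $K_M$. The minimum over $\phi$ in $\mathcal R$ has a simple meaning. A common temporal filter commutes with the sketch, so dynamics shared by all modes can be predicted without separating them.

**Regimes I and II: memory does not change the rate.** In Regime I the one-step approximation error of Chen et al. is asymptotically optimal among all predictors, including nonlinear ones. Regime II shows that long correlation times alone do not make memory valuable. There the spectrum of each strong mode covers those of the weaker modes, up to a constant, at every frequency.

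**Regime III: modes share the sketch by frequency.** At noise level $\kappa$, tracking mode $j$ uses a frequency band of width about
$$\min\{1,\ P^{-1}+\lambda_j+\sqrt{q_j/\kappa}\}.$$
The sketch supplies total bandwidth $M$. The three terms produce the three limits $(MP)^{1-\alpha}$, $M^{-(\alpha-1)/(1-\gamma)}$ and $M^{1-\alpha-\gamma}$. For $\alpha=1.2$ and $\gamma=0.75$, memory raises the width exponent from $0.2$ to $0.8$.

**Independence of modes matters.** Let $P=d=2M$, and let the array $(x_{p,j})$ be a matrix from the Gaussian orthogonal ensemble. The sketch leaves a fraction $(M+1)/(4M+2)$ of the variance unexplained. The fixed-point equation, with the sum over modes replaced by a partial trace, would predict $1/(2M+1)$. So the law does not extend to all dependent modes when $P$ grows.

### 3.2 Optimal trajectory length

Take $N$ independent stationary trajectories of $2P$ tokens each. Fit a linear map from $P$ consecutive tokens to the next by least squares, using all $NP$ windows. Let $\mathcal E$ be its stationary excess risk, averaged over the data and the sketch.

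**Corollary 3.3 (Token allocation).** In Regime III, for large $M$ and $N\ge C_0MP$ with $C_0$ a large constant,
$$\boxed{\mathcal E\asymp(MP)^{1-\alpha}+M^{-\beta}+M/N.}$$
Fix $M$ and a token cap $2NP\le\mathcal T$ with $\mathcal T\ge M^\alpha$. Put
$$k_{\rm opt}=\min\{M^{\beta/(\alpha-1)},\ \mathcal T^{1/\alpha},\ (M\mathcal T)^{1/2}\}.$$
Within the range $N\ge C_0MP$, the optimal risk has order $k_{\rm opt}^{1-\alpha}$, and the shortest length attaining it is $P\asymp k_{\rm opt}/M$.

The third entry of $k_{\rm opt}$ comes from the sample condition and is inactive when $\alpha\ge2$. Tuning the width does not make bounded context optimal. With a budget of $\mathcal P=M^2P$ parameters, Theorem 3.2 gives optimal approximation error $\mathcal P^{-\beta(\alpha-1)/(\beta+\alpha-1)}$. Bounded context gives only $\mathcal P^{-(\alpha-1)/2}$.

## 4 Related work

**Solvable scaling-law models.** The model and the question of trajectory length come from Chen et al. (2026), who build on Lin et al. (2024). They analyze gradient descent and transient training data for the one-step student. We allow the student an arbitrary memory, and we allow the teacher's spectrum to approach the unit circle.

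**Deterministic equivalents.** For $P=1$, our fixed-point equation is the noiseless effective-interference equation of Tse and Hanly (1999). Nonasymptotic results for that case include Dereziński et al. (2020) and Cheng and Montanari (2024). Matrix versions appear for multi-antenna systems (Cottatellucci and Müller, 2007) and as state evolution for multiple measurement vectors (Hannak et al., 2018). Those limits keep the block size fixed and take $d$ proportional to $M$. The equation is therefore classical. Our contribution is its validity uniformly in $P$ and $d$, with multiplicative accuracy, together with the prediction-risk formula. Vakili and Hassibi (2008) study random Riccati recursions whose observation matrices are redrawn at each step.

**Context and state complexity.** Park and Tu (2026) prove geometric decay of the cost of finite context under uniform observability and controllability. Song (2026) studies the state and context needed to represent algebraically decaying memory. Our rates arise instead from the width bottleneck. Yap and Rozell (2011) study how delays recover the state of a linear system. Complex diagonal recurrences are used in practice (Orvieto et al., 2023), and Ran-Milo et al. (2024) separate complex from real student parameterizations. Our separation concerns the teacher.

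**Learning from multiple trajectories.** Tu et al. (2024) show that least squares on sufficiently many trajectories attains the rate for independent samples. Appendix D gives a short Gaussian version that allows for the misspecification caused by a finite window.

## 5 Conclusion

A fixed Gaussian sketch acts on independent modes as self-consistent colored noise, at every context length. In the three regimes studied here, memory improves the scaling exponent only when slow modes occupy different frequencies. Our results hold in expectation over the sketch and require independent modes. The training result concerns least squares on stationary trajectories, with context no longer than the training data. Coupled modes, gradient descent on the recurrent weights, and the critical line $\alpha+\gamma=2$ are not treated.

# Supplementary Material

## A Preliminaries and proofs of the main statements

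### A.1 Matrix comparisons

We use three standard facts.

**(F1)** For positive definite $Y_j$,
$$w^*\Big(\sum_jY_j^{-1}\Big)^{-1}w=\min\Big\{\sum_jw_j^*Y_jw_j:\ \sum_jw_j=w\Big\}$$
(Anderson and Duffin, 1969). Parallel sums are therefore jointly monotone, concave and homogeneous. In particular $T:K\preceq T$ and $T:K\preceq K$. Also $T:K\succeq K/2$ if $K\preceq T$, and $\Psi(cK)\preceq c\Psi(K)$ for $c\ge1$.

**(F2)** The functional
$$\mathsf r(Y)=\tfrac12\min_\phi\sum_j(b_j-\phi)^*Y_j(b_j-\phi)$$
is monotone, concave and homogeneous in $(Y_j)$. It is convex in $(Y_j^{-1})$, because $(w,Z)\mapsto w^*Z^{-1}w$ is jointly convex and partial minimization preserves convexity. By monotonicity and homogeneity, $\mathcal R$ is monotone and $\mathcal R(cK)\ge c\mathcal R(K)$ for $c\le1$.

**(F3)** A Gaussian conditional variance is a minimum of variances of linear forms. It therefore increases with the prior covariance and decreases when observations are added.

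For a finite set $J$ of modes and $m<|J|$, let $\Gamma\in\mathbb R^{m\times J}$ and $g\in\mathbb R^J$ be independent standard Gaussians. Write $\Gamma X=(\sum_{j\in J}\Gamma_{\ell j}X_j)_{\ell\le m}$. With $\Gamma$ and $g$ held fixed, define
$$\Pi_j^{m,J}=\operatorname{Cov}(X_j\mid\Gamma X),\qquad R^{m,J}=\sum_{j\in J}\Pi_j^{m,J},\qquad Q^{m,J}=\operatorname{Cov}\Big(\sum_{j\in J}g_jX_j\,\Big|\,\Gamma X\Big).$$
These matrices are almost surely positive definite. Averaging over $g$ gives $\mathbb EQ^{m,J}=\mathbb ER^{m,J}$. We omit $J$ when it contains all modes.

Call $K\succ0$ a *subsolution at level $m$* if $\Psi(K)\succeq mK$, and a *supersolution* if $\Psi(K)\preceq mK$. Part (a) below is a matrix form of the argument of Yates (1995).

**Lemma A.1 (Fixed point).**

(a) For $0<m<d$, $K_m$ exists and is unique. It lies above every subsolution and below every supersolution at level $m$. In particular, it is nonincreasing in $m$.

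(b) If $K_{M/2}\preceq DK_{2M}$ and $0<\delta\le M/2$, then $K_{M+\delta}\succeq(1-2D\delta/M)K_{M-\delta}$.

*Proof.* (a) For small $\epsilon$, the matrix $\epsilon I$ is a subsolution, since $(T_j:\epsilon I)/\epsilon\to I$ for each $j$. Its iterates under $\Psi/m$ increase and are bounded by $T_\Sigma/m$. They converge to a fixed point.

Let $K$ be a subsolution and $K'$ a supersolution, and let $c$ be minimal with $K\preceq cK'$. If $c>1$, then
$$mK\preceq\Psi(cK')\prec c\Psi(K')\preceq cmK',$$
which contradicts minimality. This proves comparison and uniqueness.

(b) We may assume $\theta=2D\delta/M<1$. Put $K=(1-\theta)K_{M-\delta}+\theta K_{2M}$, so that $K\preceq DK_{2M}$. By concavity,
$$\Psi(K)\succeq(M-\delta)K+M\theta K_{2M}\succeq(M+\delta)K.$$
Part (a) gives $K_{M+\delta}\succeq K$. ∎

### A.2 Proof of Theorem 3.1

By Assumption 1 and (F1), $T_\Sigma/\chi$ is a subsolution at level $2M$. Hence $T_\Sigma\preceq\chi K_{M-\Delta}$. Also $K_{M+\Delta}\preceq T_\Sigma$, so $4M$ modes satisfy $T_j\succeq K_{M+\Delta}/\chi$. Propositions B.1 and B.2 now give (i) and (ii).

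Both $\mathrm{Approx}(M,P)$ and $\mathcal R(K_M)$ lie in the interval in (ii). By Lemma A.1(b) and (F2), its left endpoint is at least $1-\theta$ times its right endpoint. This proves (iii). ∎

### A.3 Proof of Theorem 3.2

The statements about $\mathrm{Approx}(M,P)$ are proved in Appendices B.3 and B.4.

A delay line holding $P=\lfloor n/M\rfloor$ tokens is a linear RNN with at most $n$ states and nilpotent $F$. It realizes the optimal predictor with that context, which gives the upper bound on $\mathrm{Approx}_{\rm rnn}$.

Every RNN prediction is a function of the infinite past. By martingale convergence,
$$\mathrm{Approx}_{\rm rnn}(M,n)\ge\lim_{P\to\infty}\mathrm{Approx}(M,P)\gtrsim M^{-\beta}.$$
If $n>M^{1/(1-\gamma)}$, then $n^{1-\alpha}\le M^{-\beta}$ and we are done. Otherwise Lemma C.1 supplies the term $n^{1-\alpha}$. ∎

### A.4 Proof of Corollary 3.3

The risk formula follows from Lemma D.1 and Theorem 3.2. Under the constraints, $M/N\ge MP/\mathcal T$ and $MP\le(M\mathcal T)^{1/2}$. Also
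$$(MP)^{1-\alpha}+MP/\mathcal T\ge\mathcal T^{(1-\alpha)/\alpha}.$$
Thus $\mathcal E\gtrsim k_{\rm opt}^{1-\alpha}$.

Since $k_{\rm opt}\ge M$, the choice $P=\max\{1,\lfloor ck_{\rm opt}/M\rfloor\}$ and $N=\lfloor\mathcal T/(2P)\rfloor$ is admissible for small $c$ and attains this order. Conversely, attaining it requires $(MP)^{1-\alpha}\lesssim k_{\rm opt}^{1-\alpha}$. ∎

## B Approximation error

In B.1 and B.2, $\chi\ge1$ is any number satisfying (1), $d\ge4M$, and $L=\Delta/6$. Condition (1) implies
$$12\le L\le M/12,\qquad 2M\chi\,(1-L/M)^L\le1. \tag{2}$$

It suffices to treat finite $d$. Indeed, keep the first $d'$ modes and let $d'\to\infty$. The joint covariances of observations and targets converge almost surely, and the observation covariance is invertible. By (F3), the conditional covariances increase to their limits, so their expectations converge. So do $\Psi(K)$ and $\mathcal R(K)$. Truncation preserves supersolutions. For large $d'$ it lowers the level of a subsolution by at most one, and the proof of Proposition B.2 allows this loss.

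### B.1 General approximation upper bound

**Proposition B.1.** Suppose $\Psi(K)\preceq(M-\Delta)K$ and $T_\Sigma\preceq\chi K$. Then $\mathbb E\Pi_j\preceq T_j:K$ and $\mathrm{Approx}(M,P)\le\mathcal R(K)$.

*Proof.* An inverse chi-square variable with $m$ degrees of freedom has mean $1/(m-2)$. By (F3), deleting mode $j$ can only decrease $\mathbb ER^{m-1}$. Lemma E.1 and Jensen's inequality therefore give
$$\mathbb E\Pi_j^m\preceq T_j:\frac{\mathbb ER^{m-1}}{m-2},\qquad \mathbb ER^m\preceq\Psi\Big(\frac{\mathbb ER^{m-1}}{m-2}\Big). \tag{3}$$

Put $\mu=M-\Delta$. Let $c_m\ge1$ be minimal with $\mathbb ER^m\preceq c_m\mu K$. We have $c_m\le\chi$, because $R^m\preceq T_\Sigma$. By (3) and (F1),
$$c_m\le\max\Big\{1,\ \frac{\mu}{m-2}\,c_{m-1}\Big\}.$$
For the $L$ values $m=M-1-L,\dots,M-2$, we have $m-2\ge\mu+L$, so $\mu/(m-2)\le1-L/M$. Hence $c_{M-2}=1$ by (2).

One more use of (3) gives $\mathbb E\Pi_j\preceq\mathbb E\Pi_j^{M-1}\preceq T_j:K$. Lemma E.3(b) and the concavity in (F2) give the risk bound. ∎

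### B.2 General approximation lower bound

**Proposition B.2.** Suppose $\Psi(K)\succeq(M+\Delta)K$, and at least $4M$ modes satisfy $T_j\succeq K/\chi$. Then $\mathbb E\Pi_j\succeq T_j:K$ and $\mathrm{Approx}(M,P)\ge\mathcal R(K)$. Moreover, the covariance $G$ of $(u_1,\dots,u_P)$ given $S$ satisfies
$$\mathbb E\operatorname{Tr}G^{-1}\le M\operatorname{Tr}K^{-1}. \tag{4}$$

*Proof.* We use only $\Psi(K)\succeq(M+\Delta-1)K$. Put $\mu=M+4L+2\le2M$ and $m_\ell=M+2+2\ell$. Since $T_j:K\preceq K$, every set $J$ missing at most $L+1$ modes satisfies
$$\sum_{j\in J}T_j:K\succeq\mu K. \tag{5}$$
For $0\le\ell\le L+1$, let $c_\ell\ge1$ be minimal such that
$$\mathbb E(R^{m_\ell,J})^{-1}\preceq c_\ell(\mu K)^{-1}$$
for all $J$ missing at most $\ell$ modes.

**Starting bound.** At $\ell=L+1$, the set $J$ contains more than $m_\ell$ modes with $T_j\succeq K/\chi$. Lower their covariances to $K/\chi$, and lower all others to zero. In this model $R$ equals $K/\chi$ times the nullity of the restricted sketch, which is at least one. By (F3), $R^{m_\ell,J}\succeq K/\chi$. Thus $c_{L+1}\le2M\chi$.

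**Recursion.** Let $\ell\le L$, let $J$ miss at most $\ell$ modes, and put $c'=\max\{1,c_{\ell+1}m_\ell/\mu\}$. By Lemmas E.1 and E.3(a),
$$\begin{aligned}\mathbb E(\Pi_j^{m_\ell,J})^{-1}&=T_j^{-1}+m_\ell\,\mathbb E(Q^{m_\ell-1,J\setminus j})^{-1}\\&\preceq T_j^{-1}+m_\ell\,\mathbb E(R^{m_{\ell+1},J\setminus j})^{-1}\ \preceq\ c'(T_j:K)^{-1}.\end{aligned}\tag{6}$$
By (F1), $R^{-1}$ is a monotone concave function of the matrices $\Pi_j^{-1}$. Jensen's inequality and (5) give $c_\ell\le c'$.

We have $m_\ell/\mu\le1-2L/\mu\le1-L/M$. So (2) yields $c_1=1$, and then $c_0=1$.

**Conclusion.** At $\ell=0$, (6) reads $\mathbb E(\Pi_j^{M+2})^{-1}\preceq(T_j:K)^{-1}$. Convexity of inversion gives $\mathbb E\Pi_j\succeq\mathbb E\Pi_j^{M+2}\succeq T_j:K$. Lemma E.3(b) and the convexity in (F2) give the risk bound.

Finally, group the observations by sketch row. By the Schur complement formula, each of the $M$ diagonal blocks of $G^{-1}$ has the law of $M(Q^{M-1})^{-1}$. Its mean is at most $M\,\mathbb E(R^{M+2})^{-1}\preceq K^{-1}$. ∎

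### B.3 Specific bounds in Regimes I and II

For a stationary teacher, $T_j$ is the Toeplitz matrix with symbol $f_j(\omega)=q_j/|1-a_je^{-i\omega}|^2$. Pointwise bounds on symbols give Loewner bounds for every $P$. Stationarity also gives $\mathrm{Approx}(M,P)\le\mathrm{Approx}(M,1)$.

**One token.** Let $\kappa_m$ be the fixed point for $P=1$, so that $\sum_jv_j/(v_j+\kappa_m)=m$. Then $\kappa_m\asymp M^{-\alpha}$ for $M/2\le m\le2M$.

Put $(t_j,s)=(a_j,r)$ in Regime I and $(t_j,s)=(\lambda_j,\gamma)$ in Regime II. For a small fixed $\epsilon$, we have $t_j\le t_i/2$ whenever $i\le\epsilon M$ and $j>M$. Therefore
$$\min_c\sum_{j\le4M}(a_j-c)^2=\frac1{8M}\sum_{i,j\le4M}(t_i-t_j)^2\gtrsim\sum_{j\le M}j^{-2s}. \tag{7}$$
Write $\mathcal R_1$ for the risk functional at $P=1$. Inequality (7) bounds it from below. The choice $\phi=0$ in Regime I, or $\phi=1$ in Regime II, bounds it from above. For $\kappa\asymp M^{-\alpha}$ this gives
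$$\mathcal R_1(\kappa)\asymp M^{-\alpha}\sum_{j\le M}j^{-2s}.$$
Theorem 3.1, with $\chi\asymp M^\alpha$, gives the same order for $\mathrm{Approx}(M,1)$.

**Regime I.** The symbol gives $T_j^{-1}\preceq(1+Ca_j)v_j^{-1}I$. For $\kappa\asymp M^{-\alpha}$,
$$\frac{a_j\kappa}{v_j+\kappa}\lesssim j^{-r}\min\{1,(j/M)^\alpha\}\le M^{-r}.$$
Hence $T_j:\kappa I\succeq(1-\eta)(v_j:\kappa)I$ with $\eta=O(M^{-r})$.

Take $\delta=C(M^{1-r}+\Delta)$ with $C$ large. Since $r<1/2$, we have $\delta=O(M^{1-r})$. The matrix $\kappa_{M+\delta}I$ is a subsolution at level $(1-\eta)(M+\delta)\ge M+\Delta$. The first $4M$ modes meet the conditioning requirement of Proposition B.2. That proposition and Lemma A.1(b) give
$$\mathrm{Approx}(M,P)\ge(1-\eta)\mathcal R_1(\kappa_{M+\delta})\ge\big(1-O(M^{-r})\big)\mathcal R_1(\kappa_{M-\delta}).$$
Finally, $\mathcal R_1(\kappa_{M-\delta})\ge\mathrm{Approx}(M,1)$ by Theorem 3.1.

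**Regime II.** Here $1/f_j(\omega)\asymp j^{\alpha-\gamma}+j^{\alpha+\gamma}\omega^2$ on $[-\pi,\pi]$, and the right side increases with $j$. So $K=cT_{4M}$ satisfies $K\preceq T_j$ for all $j\le4M$ when $c$ is small. It is a subsolution at level $2M$. Proposition B.2 with $\chi=1$ gives
$$\mathrm{Approx}(M,P)\ge\tfrac14\,cv_{4M}\min_{c'}\sum_{j\le4M}(a_j-c')^2.$$
Now apply (7). ∎

### B.4 Specific bounds in Regime III

We have
$$f_j(\omega)\asymp\frac{v_j\lambda_j}{\lambda_j^2+|\omega-\omega_j|^2},\qquad f_j\ge q_j/4\asymp j^{-\alpha-\gamma}.$$
For $1/k\lesssim w\le1$, uniformly in $\omega$,
$$\sum_{j\in I_k}\frac{w}{w^2+|\omega-\omega_j|^2}\asymp k. \tag{8}$$
Indeed, separation bounds the sum by $C(1/w+k)$. Density places at least $ckw$ frequencies within distance $Cw$ of $\omega$, which gives the lower bound.

Taking $w=k^{-\gamma}$ gives, for every $P$,
$$c_0k^{1-\alpha}I\preceq\sum_{j\in I_k}T_j\preceq Ck^{1-\alpha}I. \tag{9}$$
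In particular $T_\Sigma\preceq CI$. Thus Assumption 1 holds with $\chi$ polynomial in $M$, uniformly in $P$. The same is true of the conditioning requirements in each application below.

**Lemma B.3 (Bandwidth of a block of modes).** For every $k$ and $\kappa>0$,
$$\sum_{j\in I_k}T_j:\kappa I\preceq C\kappa k\min\{1,w\}I,\qquad w=P^{-1}+k^{-\gamma}+\sqrt{k^{-\alpha-\gamma}/\kappa}.$$

*Proof.* For $w>1$, use $T_j:\kappa I\preceq\kappa I$. Otherwise let $T_j'$ be the covariance of a stationary mode with coefficient $(1-w)e^{i\omega_j}$ and innovation variance $\kappa w^2$. By (8), $\sum_{j\in I_k}T_j'\preceq C\kappa kwI$. It suffices to show that $T_j:\kappa I\preceq CT_j'$.

After a diagonal unitary change of basis, assume $\omega_j=0$. The autoregression gives
$$q_j\,y^*T_j^{-1}y=(1-a_j^2)|y_1|^2+\sum_{p<P}|y_{p+1}-a_jy_p|^2,$$
and a similar identity for $T_j'$. Put $\mathcal D=\sum_{p<P}|y_{p+1}-y_p|^2$. These identities imply
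$$\mathcal D\le2q_j\,y^*T_j^{-1}y+2\lambda_j^2\|y\|^2,\qquad \kappa w^2\,y^*(T_j')^{-1}y\le2w|y_1|^2+2\mathcal D+2w^2\|y\|^2.$$
Averaging $|y_1|^2\le2|y_p|^2+2(p-1)\mathcal D$ over $p\le\lfloor1/w\rfloor\le P$ gives $|y_1|^2\le4w\|y\|^2+2\mathcal D/w$.

Since $\lambda_j\lesssim w$ and $q_j\lesssim\kappa w^2$, these bounds yield $(T_j')^{-1}\preceq C(T_j^{-1}+\kappa^{-1}I)$. ∎

**Upper bound.** Put $k_*=\min\{MP,M^{\beta/(\alpha-1)}\}$ and $\kappa=\Lambda k_*^{1-\alpha}/M$. Split the modes into dyadic blocks $I_k$, and fix a small $\epsilon>0$.

By (9), the blocks with $k\ge\epsilon k_*$ contribute at most $C\epsilon^{1-\alpha}M/\Lambda$ to the norm of $\Psi(\kappa I)/\kappa$. By Lemma B.3, the others contribute at most a constant times
$$\sum_{\text{dyadic }k<\epsilon k_*}\Big(\frac kP+k^{1-\gamma}+\min\{k,\ k^{1-(\alpha+\gamma)/2}\kappa^{-1/2}\}\Big).$$
The first two terms sum to $O((\epsilon+\epsilon^{1-\gamma})M)$, because $k_*\le MP$ and $k_*^{1-\gamma}\le M$. For the third term there are two cases.

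- If $\alpha+\gamma>2$, then $\kappa\ge\Lambda M^{-\alpha-\gamma}$. The sum is $O(\kappa^{-1/(\alpha+\gamma)})=O(\Lambda^{-1/(\alpha+\gamma)}M)$.
- If $\alpha+\gamma<2$, the sum is $O(k_*^{1-(\alpha+\gamma)/2}\kappa^{-1/2})=O\big(\sqrt{Mk_*^{1-\gamma}/\Lambda}\big)=O(\Lambda^{-1/2}M)$.

Choose $\epsilon$ small and then $\Lambda$ large. Then $\kappa I$ is a supersolution at level $M/2$. Proposition B.1, with the choice $\phi=0$, gives
$$\mathrm{Approx}(M,P)\le\tfrac12e_P^*\Psi(\kappa I)e_P\le M\kappa/4\asymp(MP)^{1-\alpha}+M^{-\beta}.$$

**Lower bound from unresolved modes.** For a large constant $\Lambda'\ge4$, put
$$k=\big\lceil\Lambda'\min\{MP,M^{1/(1-\gamma)}\}\big\rceil,\qquad \kappa_1=\frac{c_0k^{1-\alpha}}{4M}. \tag{10}$$
For $j\in I_k$, the trace and the symbol of $T_j$ give
$$\|T_j\|\lesssim k^{-\alpha}\min\{P,k^\gamma\}\le(\Lambda')^{\gamma-1}k^{1-\alpha}/M.$$
Hence $T_j\preceq\kappa_1I$, and so $T_j:\kappa_1I\succeq T_j/2$. By (9), $\kappa_1I$ is a subsolution at level $2M$, even for the teacher consisting of $I_k$ alone.

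For every $\phi$, apply (9) with window length $P+1$ to the vector $(-\phi,1)$. This gives
$$\sum_{j\in I_k}(b_j-\phi)^*T_j(b_j-\phi)=\sum_{j\in I_k}\big[\operatorname{Var}(x_{P+1,j}-\phi^*X_j)-q_j\big]\ge c_0k^{1-\alpha}-Ck^{1-\alpha-\gamma}.$$
Proposition B.2 now gives
$$\mathrm{Approx}(M,P)\gtrsim k^{1-\alpha}\asymp(MP)^{1-\alpha}+M^{-(\alpha-1)/(1-\gamma)}.$$

**Lower bound from innovations.** Choose $\kappa_2=cM^{-\alpha-\gamma}$ so that $T_j\succeq\kappa_2I$ on $I_{4M}$. Then $\kappa_2I$ is a subsolution at level $2M$, and
$$\mathrm{Approx}(M,P)\ge\frac{\kappa_2}4\min_{c'\in\mathbb C}\sum_{j\in I_{4M}}|a_j-c'|^2\gtrsim M^{1-\alpha-\gamma}.$$
The last step holds because $|a_j|\ge1/2$ on this block and, by separation, a fixed fraction of its pairs of frequencies are a fixed distance apart.

Together the two lower bounds match the upper bound. Also $\max\{\kappa_1,\kappa_2\}\asymp\kappa$, so Lemma A.1(a) gives $K_{M/2}\preceq CK_{2M}$. Theorem 3.1(iii) yields the stated relative error. ∎

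## C State-size bound

**Lemma C.1.** In Regime III, $\mathrm{Approx}_{\rm rnn}(M,n)\gtrsim n^{1-\alpha}$ for large $M$ and $M\le n\le M^{1/(1-\gamma)}$.

*Proof.* Fix $S$ and an RNN. Its error sequence is $Wu$, where $z$ is the lag variable and
$$W(z)=I-zF_{\rm out}(I-zF)^{-1}F_{\rm in}.$$
Let $\tilde u$ be the part of $u$ coming from modes $j\ge n$. Let $\tilde G_P$ be its covariance on $P$ consecutive times, and put $\varrho=\mathbb E[\|(W\tilde u)_1\|^2\mid S]$.

Squared errors add over modes, and mode $j$ contributes at least $q_j\|Se_j\|^2$. Twice the excess risk is therefore at least
$$\varrho-\sum_{j\ge n}q_j\|Se_j\|^2.$$
The subtracted term has mean $O(n^{1-\alpha-\gamma})$. It remains to prove $\mathbb E\inf\varrho\gtrsim n^{1-\alpha}$, where the infimum is over RNNs.

**The error filter cannot be small everywhere.** On the unit circle put $V=W^*W$ and $H_t=V(V+tI)^{-1}$. Let $\varphi(t)$ be the circular average of $\operatorname{Tr}H_t$.

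The function $\det W$ is analytic on the closed disc and equals one at zero. By Jensen's formula, the average of $\log\det V$ is nonnegative. For $x>0$,
$$\int_1^\infty\frac{x}{x+t}\frac{dt}t=\log(1+x)\ge\log2+\tfrac12\log x.$$
Apply this to the eigenvalues of $V$ and average to obtain
$$\int_1^\infty\varphi(t)\,\frac{dt}t\ge M\log2. \tag{11}$$

**Restriction to a window.** Regard the filters as operators on $\ell^2(\mathbb Z;\mathbb C^M)$, and let $\mathsf P$ project onto times $1,\dots,P$.

Information crosses each end of the window only through the state, so the commutator $[\mathsf P,W]$ has rank at most $2n$. Hence $[\mathsf P,V]$ has rank at most $4n$. The same holds for
$$[\mathsf P,H_t]=t(V+tI)^{-1}[\mathsf P,V](V+tI)^{-1}.$$

Within the window, let $\mathsf Q$ project onto the orthogonal complement of the range of $\mathsf PH_t(I-\mathsf P)$. Then $\mathsf P-\mathsf Q$ has rank at most $4n$, and $\mathsf QH_t=\mathsf QH_t\mathsf P$. Since $H_t^2\preceq V/t$,
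$$\|\mathsf QH_t\mathsf P\,\tilde G_P^{1/2}\|_F^2=\mathbb E[\|\mathsf QH_t\tilde u\|^2\mid S]\le P\varrho/t.$$
Since $0\preceq H_t\preceq I$, we also have $P\varphi(t)=\operatorname{Tr}(\mathsf PH_t\mathsf P)\le4n+\operatorname{Tr}(\mathsf QH_t\mathsf P)$. Cauchy–Schwarz gives
$$\varphi(t)\le\frac{4n}P+\sqrt{\frac{\varrho\operatorname{Tr}\tilde G_P^{-1}}{tP}}. \tag{12}$$

**Choice of windows.** Use $P_t=\lceil12\alpha(n/M)t^{1/\alpha}\rceil$ in (12). The first term contributes at most $M/3$ to the integral in (11). Therefore $\sqrt\varrho\,Y\ge M/3$, where
$$Y=\int_1^\infty\sqrt{\frac{\operatorname{Tr}\tilde G_{P_t}^{-1}}{tP_t}}\ \frac{dt}t$$
does not depend on the RNN.

For $P=P_t$, the block $I_k$ in (10) has $k\ge n$, so its modes are part of $\tilde u$. Applying (4) to that block gives
$$\mathbb E\operatorname{Tr}\tilde G_{P_t}^{-1}\le MP_t/\kappa_1\lesssim M^2P_t(MP_t)^{\alpha-1}.$$
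It follows that
$$\mathbb EY\lesssim Mn^{(\alpha-1)/2}\int_1^\infty t^{-1-1/(2\alpha)}\,dt\lesssim Mn^{(\alpha-1)/2}.$$
By convexity of $y\mapsto y^{-2}$, we conclude that $\mathbb E\inf\varrho\ge M^2/(3\,\mathbb EY)^2\gtrsim n^{1-\alpha}$. ∎

## D Variance bound

**Lemma D.1.** Under Assumption 2 and $N\ge C_0MP$, the least-squares predictor of Section 3.2 satisfies $\mathcal E\asymp\mathrm{Approx}(M,P)+M/N$.

*Proof.* Condition on $S$. Let $\mathcal A_S$ be the optimal excess risk with context $P$, and put $\tau=\operatorname{Tr}(S\Sigma_\xi S^\top)$. Let $z_{i,p}$ be the whitened window ending at time $p$ in trajectory $i$, for $P\le p<2P$. Write
$$u_{i,p+1}=B_{\rm opt}z_{i,p}+S\xi_{i,p+1}+\varepsilon_{i,p},$$
where $B_{\rm opt}$ is the population regression matrix. The residual $\varepsilon_{i,p}$ is independent of $z_{i,p}$, and $\mathbb E\|\varepsilon_{i,p}\|^2=2\mathcal A_S$.

Put
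$$\widehat G=\frac1{NP}\sum_{i,p}z_{i,p}z_{i,p}^*,\qquad Z=\frac1{NP}\sum_{i,p}(S\xi_{i,p+1}+\varepsilon_{i,p})z_{i,p}^*=Z_\xi+Z_\varepsilon.$$
The excess risk equals $\mathcal A_S+\frac12\|Z\widehat G^{-1}\|_F^2$.

Martingale orthogonality gives $\mathbb E\|Z_\xi\|_F^2=\tau M/N$. Independence over $i$ and convexity over $p$ give $\mathbb E\|Z_\varepsilon\|_F^2\le2\mathcal A_SMP/N\le2\mathcal A_S$. Consequently,
$$\mathcal A_S+\mathbb E\|Z\|_F^2\asymp\mathcal A_S+\tau M/N.$$

We use two standard Gaussian estimates. First, a Wishart matrix with mean $I_{MP}$ and at least $C_0MP$ degrees of freedom has bounded fourth moments of its norm and of the norm of its inverse. The matrix $\widehat G$ is an average of $P$ such matrices, so it inherits these bounds by convexity.

Second, the entries of $Z$ are quadratic polynomials in Gaussians. Hypercontractivity makes the $L^1$, $L^2$ and $L^4$ norms of $\|Z\|_F$ comparable.

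Apply Cauchy–Schwarz to
$$\|Z\widehat G^{-1}\|_F^2\le\|Z\|_F^2\|\widehat G^{-1}\|^2\qquad\text{and}\qquad\|Z\|_F\le\|Z\widehat G^{-1}\|_F\|\widehat G\|.$$
This gives $\mathbb E\|Z\widehat G^{-1}\|_F^2\asymp\mathbb E\|Z\|_F^2$. Finally, average over $S$ and use $\mathbb E\tau=\sum_jq_j\asymp1$. ∎

## E Auxiliary lemmas

**Lemma E.1 (Isolating one mode).** For $j\in J$ and $1\le m<|J|$,
$$\Pi_j^{m,J}\ \overset{d}{=}\ T_j:\big(Q^{m-1,J\setminus j}/\zeta\big),$$
where $\zeta$ is an independent chi-square variable with $m$ degrees of freedom.

*Proof.* Rotate the rows of $\Gamma$ so that column $j$ becomes $\sqrt\zeta\,e_1$. The other columns remain independent standard Gaussians, and they are independent of $\zeta$.

The last $m-1$ observations do not involve $X_j$. Given them, the first observation is $\sqrt\zeta X_j$ plus independent Gaussian noise with known mean and covariance $Q^{m-1,J\setminus j}$. Precisions add, which gives the claim. ∎

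**Lemma E.2 (Spherical averages of a gradient).** Let $z$ be a smooth map from $\mathbb R^J$ to a finite-dimensional Hilbert space, with all derivatives of polynomial growth. Let $\Gamma_3\in\mathbb R^{3\times J}$ and $g\in\mathbb R^J$ be standard Gaussian, and let $\vartheta$ be uniform on the unit sphere of $\mathbb R^3$. Then
$$\mathbb E\sum_{i\in J}\big\|\mathbb E_\vartheta\,(\partial_iz)(\Gamma_3^\top\vartheta)\big\|^2\le\mathbb E\|z(g)\|^2.$$

*Proof.* Let $g$ and $g_t$ be standard Gaussian vectors with correlation $t$, and put $h(t)=\operatorname{Re}\mathbb E\langle z(g),z(g_t)\rangle$. Gaussian integration by parts (Price, 1958) gives
$$h'(t)=\operatorname{Re}\sum_i\mathbb E\langle\partial_iz(g),\partial_iz(g_t)\rangle.$$
Expand the squares in the statement using independent copies $\vartheta,\vartheta'$. The vectors $\Gamma_3^\top\vartheta$ and $\Gamma_3^\top\vartheta'$ have correlation $\langle\vartheta,\vartheta'\rangle$. By Archimedes' theorem, this correlation is uniform on $[-1,1]$. The left side therefore equals
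$$\frac12\int_{-1}^1h'(t)\,dt=\frac{h(1)-h(-1)}2\le\mathbb E\|z(g)\|^2.\qquad∎$$

**Lemma E.3 (Three extra rows).**

(a) If $m+3<|J|$, then $\mathbb E(Q^{m,J})^{-1}\preceq\mathbb E(R^{m+3,J})^{-1}$, as quadratic forms with values in $[0,\infty]$.

(b) If $M+2<d<\infty$, then $\mathbb E\,\mathsf r(\Pi^{M+2})\le\mathrm{Approx}(M,P)\le\mathbb E\,\mathsf r(\Pi^{M-1})$.

*Proof.* Fix $m$ sketch rows $\Gamma$. Let $\Sigma$ be the joint covariance of $(X_i)_{i\in J}$ given $\Gamma X$. Let $\Sigma^+\preceq\Sigma$ be the joint covariance after three more rows $\Gamma_3$ are observed. Denote its diagonal blocks by $\Pi_i^+$ and their sum by $R^+$.

For vectors $c_i$ and a smooth vector field $v(g)$ with derivatives of polynomial growth, put
$$y(g)=\sum_ig_i\,e_i\otimes(c_i-v(g)).$$
Then
$$\partial_iy(g)=e_i\otimes(c_i-v(g))-g\otimes\partial_iv(g).$$
When $g$ lies in the row space of $\Gamma_3$, the last term represents an observed linear form. It is therefore annihilated by $\Sigma^+$.

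Apply Lemma E.2 to $z=\Sigma^{1/2}y$, and then replace $\Sigma$ by $\Sigma^+$ on the gradient side. With $\bar v=\mathbb E_\vartheta v(\Gamma_3^\top\vartheta)$, this gives
$$\mathbb E_g\,y(g)^*\Sigma\,y(g)\ \ge\ \mathbb E_{\Gamma_3}\sum_i(c_i-\bar v)^*\Pi_i^+(c_i-\bar v). \tag{13}$$

(a) Take $c_i=0$ and write $Q=Q^{m,J}$. Then (13) says $\mathbb E\,v^*Qv\ge\mathbb E\,\bar v^*R^+\bar v$. We also have $\mathbb Ev=\mathbb E\bar v$. So, for every fixed $w$,
$$\mathbb E[2\operatorname{Re}w^*v-v^*Qv]\le\mathbb E[2\operatorname{Re}w^*\bar v-\bar v^*R^+\bar v]\le\mathbb E\,w^*(R^+)^{-1}w.$$
Choose $v=(Q+\epsilon I)^{-1}w$. This field is admissible because $Q$ is a positive semidefinite quadratic polynomial in $g$. The left side is then at least $\mathbb E\,w^*(Q+\epsilon I)^{-1}w$. Let $\epsilon\downarrow0$ and average over $\Gamma$.

(b) Take $m=M-1$ and $c_i=b_i$. By exchangeability of the $M$ rows,
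$$2\,\mathrm{Approx}(M,P)=\mathbb E\min_v\operatorname{Var}\Big(\sum_ig_i(b_i-v)^*X_i\,\Big|\,\Gamma X\Big).$$
For the upper bound, restrict $v$ to depend only on $\Gamma$ and average over $g$.

For the lower bound, let $v(g)$ minimize this variance plus $\epsilon\|v\|^2$. It equals $(Q+\epsilon I)^{-1}$ times a polynomial in $g$, so it is admissible in (13). The right side of (13) is at least $2\,\mathbb E_{\Gamma_3}\mathsf r(\Pi^+)$.

As $\epsilon\downarrow0$, the integrand on the left converges to the unpenalized minimum. It is dominated by its value at $v=0$. Dominated convergence and averaging over $\Gamma$ complete the proof. ∎
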